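# Unbounded Smoothness Is Free up to Quadratic Growth: Black-Box Reductions for Bilevel and Single-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many bilevel problems in machine learning have an upper-level loss whose curvature grows with its gradient. Guarantees for such losses have so far been obtained one algorithm at a time, and each has matched the rate known for smooth problems. In this paper, we explain this pattern through two black-box reductions to the smooth case. They leave the lower level untouched and allow the curvature to grow quadratically in the gradient norm.

The first reduction calls a smooth solver a number of times that is independent of the target accuracy. It transfers every local guarantee and preserves finite-sum structure, sample smoothness and higher-order smoothness. It needs function values with bounded noise and a solver whose output is not much worse than its starting point. The second reduction makes more calls, but accepts any solver and uses only stochastic gradients.

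Consequences include a Hessian-free method with the optimal complexity $\widetilde O(\epsilon^{-6})$, and the rates $\widetilde O(\epsilon^{-3})$ and $\widetilde O(n+\sqrt n\,\epsilon^{-2})$ for smooth samples and finite sums. We also prove that quadratic growth is the exact threshold. For any growth exponent above two, no randomized algorithm has a finite dimension-free complexity.

## 1 Introduction

A bilevel problem minimizes one function at the solution of another:

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$

Here $f=\mathbb E F(\cdot;\zeta)$ may be nonconvex, and $g=\mathbb E G(\cdot;\xi)$ is strongly convex in $y$. Single-level optimization is the case $d_y=0$.

Most of the theory assumes that $\nabla f$ is Lipschitz. Recurrent networks violate this assumption, and Zhang et al. (2020) proposed letting the curvature grow linearly with the gradient norm. Hao, Gong and Liu (2024) brought that condition to problem (1). Their algorithm BO-REP uses $\widetilde O(\epsilon^{-4})$ stochastic gradients and Hessian-vector products, and they listed Hessian-free methods as future work. Single-loop and accelerated variants each required a new algorithm and analysis (Gong et al., 2024a,b).

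These results raise two general questions. Can a guarantee for smooth problems be transferred without reopening its proof? How fast can the curvature grow before the transfer fails? Our contributions are as follows.

- We give a reduction that makes $O(1)$ calls to a smooth solver as $\epsilon\to0$ (Theorem 1). It therefore retains the gains of acceleration and variance reduction. Its main tool is a local operator that turns a loss into a globally smooth one, with dimension-free constants and no loss of derivatives.
- We give a second reduction for arbitrary solvers under bounded variance (Theorem 2). Table 1 lists rates that follow from the two reductions.
- We prove a lower bound for every growth function and every randomized algorithm (Theorem 3). The complexity stays linear in the initial gap if and only if the growth is at most quadratic.

**Table 1.** Complexity of finding an $\epsilon$-stationary point of (1) under unbounded smoothness. HVP means Hessian-vector product. Earlier upper bounds assume linear growth.

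| Setting | Earlier result | This work |
|---|---|---|
| Stochastic gradients and HVPs | $\widetilde O(\epsilon^{-4})$, light tails (Hao et al., 2024) | $\widetilde O(\epsilon^{-4})$, bounded variance |
| Stochastic gradients only | none known to us | $\widetilde O(\epsilon^{-6})$ |
| Smooth samples | $\widetilde O(\epsilon^{-3})$, small lower-level variance (Gong et al., 2024b) | $\widetilde O(\epsilon^{-3})$, bounded upper-level noise |
| Sums of $n$ terms | none known to us | $\widetilde O(n+\sqrt n\,\epsilon^{-2})$, bounded upper-level noise |
| Growth exponent above 2 | lower bound for gradient descent (Li et al., 2023) | no finite bound for any algorithm |

Appendix A discusses earlier work and the sources of our tools.

## 2 Preliminaries and Problem Setup

Write $u=(x,y)$, and let $\Delta\ge\Phi(x_0)-\inf\Phi$. For a map $\psi$, put
$$\operatorname{lip}\psi(u)=\limsup_{u'\to u}\frac{\|\psi(u')-\psi(u)\|}{\|u'-u\|}.$$
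The letters $c,C$ denote absolute constants. Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

A *growth function* is a continuous, positive, nondecreasing function $\ell$ on $[0,\infty)$. It is *at most quadratic* if $\ell(s)/s^2$ is nonincreasing.

**Assumption 1 ($\ell$-smoothness).** The gradient of $f$ is locally Lipschitz, and for all $u$,
$$\operatorname{lip}\nabla_xf(u)\le\ell(\|\nabla_xf(u)\|),\qquad \operatorname{lip}\nabla_yf(u)\le\ell(\|\nabla_yf(u)\|).$$

**Remark.** The condition of Hao et al. (2024) implies Assumption 1 with an affine $\ell$. For $d_y=0$ this is the generalized smoothness of Li et al. (2023). Any $\ell(s)=O(s^2)$ is dominated by some $a+bs^2$, which is at most quadratic.

**Assumption 2.** The function $g$ is $\mu$-strongly convex in $y$, and $\nabla g$ and $\nabla^2g$ are $L$- and $\rho$-Lipschitz. Also, $\|\nabla_yf(x,y^*(x))\|\le M$ for all $x$.

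**Remark.** Implicit differentiation shows that $y^*$ is $\kappa$-Lipschitz and $\nabla y^*$ is $\kappa'$-Lipschitz, where $\kappa=L/\mu$ and $\kappa'=\rho(1+\kappa)^2/\mu$. If $d_y=0$, set $\kappa=\kappa'=M=0$.

The first reduction uses the following noise condition.

**Assumption 3.** Every sample $F(\cdot;\zeta)$ satisfies Assumption 1, and $|F-f|\le\sigma_0$ and $\|\nabla F-\nabla f\|\le\sigma_1$ hold everywhere.

**Remark.** Exact evaluation is the case $\sigma_0=\sigma_1=0$. The index $\zeta$ may also label a term of a finite sum or a client.

**Definition 1.** A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$. A property of $x$ is *local* if it depends only on $\nabla\Phi$ in arbitrarily small neighborhoods of $x$. Approximate stationarity of any order is local.

**Definition 2.** A *solver* receives a smooth instance of (1) with objective $\widetilde\Phi$, a point $x$, and a bound $\Delta'\ge\widetilde\Phi(x)-\inf\widetilde\Phi$. For $A\ge1$, it is an *$(A,p)$-solver* for a local property if, with probability at least $p$, its output $\hat x$ has the property and
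$$\widetilde\Phi(\hat x)\le\widetilde\Phi(x)+A\Delta'.\tag{2}$$

**Remark.** Condition (2) concerns only the output, so the solver may query anywhere. Every descent method satisfies it. A Lyapunov bound $\mathbb E\widetilde\Phi(\hat x)\le\widetilde\Phi(x)+A_0\Delta'$ gives (2) with $A=20(A_0+1)$ and probability $0.95$, by Markov's inequality.

## 3 Algorithm and Theoretical Analysis

### 3.1 Main Challenges and Algorithm Design

**Main Challenges.** A solver's guarantee applies only to a fixed, globally smooth problem. Clipping gradients does not supply one, because a clipped gradient field is generally not a gradient. Clipping values is also insufficient, because the gradient can be arbitrarily large within a narrow range of values. A cutoff based on $\|\nabla f\|$ loses a derivative, while Gaussian smoothing introduces the dimension.

**Algorithm Design.** Choose a positive threshold $\Lambda\ge100(1+\kappa)M$ and put
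$$K=4(1+\kappa)^2\ell(\Lambda)+\kappa'M.$$
In the algorithm, the lemmas and the proofs of the upper bounds, we measure lengths in units of $\Lambda/K$ and values in units of $\Lambda^2/K$. Thus $\Lambda=K=1$ there. Set
$$H=10^{-4},\qquad h=H/(4A).$$

We detect large gradients through the gap between a loss and its local Moreau envelope. Where $\|\nabla F(u)\|<1/2$, define
$$m(u)=\max_{\|q\|\le1}\Big\{F(u)-F(u-q/2)-\tfrac14\|q\|^2\Big\},\qquad \omega(u)=1-\phi(200\,m(u)-1).\tag{3}$$
Elsewhere put $\omega=0$. The gap $m$ is comparable to $\|\nabla F\|^2$, yet it is as smooth as $F$.

Let $\chi$ be smooth, nondecreasing and $1$-Lipschitz, with $|\chi''|\le C/h$. Choose it to be the identity on $[-h,H]$, equal to $-2h$ below $-3h$, and equal to $2H$ above $3H$. For a reference value $v$, the *surrogate* is
$$\widetilde F=\omega\,\chi(F-v)+(1-\omega)\,2H,\qquad \widetilde f=\mathbb E\widetilde F,\qquad\widetilde\Phi(x)=\widetilde f(x,y^*(x)).\tag{4}$$
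Steep regions and high regions both become a plateau.

A *probe* at $x$ is a pair $(\hat v,\hat g)$ with
$$|\hat v-\Phi(x)|\le h/10,\qquad \|\hat g-\nabla\Phi(x)\|\le1/50.$$
These tolerances do not depend on $\epsilon$. The probe is *steep* if $\|\hat g\|>0.06$.

> **Algorithm 1**
>
> 1. Set $x=x_0$ and probe $x$.
> 2. For $j=1,\dots,J=\lceil100\Delta/h\rceil$:
>    1. While the current probe is steep, set $x\leftarrow x-10^{-3}\hat g/\|\hat g\|^2$ and probe again.
>    2. Put $v=\hat v$. Run the solver on $(\widetilde f,g)$ from $x$ with $\Delta'=3h$.
>    3. Probe its output $\hat x_j$, obtaining $(\hat v',\hat g')$.
>    4. If $\hat v'\le v+0.9H$, and either $\hat v'<v-h/2$ or the new probe is steep, *move* to $\hat x_j$ and keep that probe. Otherwise stay at $x$.
> 3. Return $\hat x_j$ for a uniformly random $j$.

### 3.2 Main Results

The theorems are stated in the original units.

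**Theorem 1 (Constantly many calls).** *Suppose Assumptions 1–3 hold with $\ell$ at most quadratic, $\sigma_1\le\Lambda/200$ and $\sigma_0\le h\Lambda^2/(20K)$. Given an $(A,p)$-solver for a local property, Algorithm 1 returns a point having that property for $\Phi$ with probability at least $p-1/10$. Moreover:*

1. *It makes $J=O(1+A\Delta K/\Lambda^2)$ solver calls and $O(J)$ probes. The gap bounds passed to the solver sum to at most $C(\Delta+\Lambda^2/K)$.*
2. *Every call has the original lower level, dimension and sample space. Its upper-level samples are $C\Lambda$-Lipschitz and $CAK$-smooth.*
3. *If $d_y=0$, each solver query costs one value and one gradient of the corresponding sample. If $d_y>0$, it may also require the maximizer in (3), which $O(\log(1/\iota))$ gradients of that sample compute to accuracy $\iota$.*

**Remark.** If $\ell(s)=o(s^2)$, a sufficiently large $\Lambda$ meets both noise conditions. For exact single-level problems with $\ell(s)=L_0+L_1s$, take $\Lambda=L_0/L_1$ and $A=O(1)$. There are then $O(1+\Delta L_1^2/L_0)$ calls, each on an $O(L_0)$-smooth function. The smoothness passed to the solver depends on neither $L_1$ nor $\Delta$.

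**Theorem 2 (Arbitrary solvers).** *Suppose Assumptions 1 and 2 hold with $\ell$ at most quadratic, and the stochastic gradients are unbiased with bounded variance. Let $\epsilon\le\Lambda/20$, and put*
$$\lambda=C\big((1+\kappa)^2K+\kappa'\Lambda\big),\qquad N=\lambda\Delta/\epsilon^2+\log(\Lambda/\epsilon).$$
*Take any solver that finds approximate stationary points with probability at least $2/3$. Then $O(N\log(N/\delta))$ calls and $O(N)$ gradient probes find an $\epsilon$-stationary point of $\Phi$ with probability at least $1-\delta$.*

*Each call has gap bound $s^2/\lambda$ and target accuracy $s/100$, for some $s\in[\epsilon,\Lambda]$. Its lower level is unchanged. Its upper level is $2\lambda$-smooth and $C\Lambda$-Lipschitz in $y$. Each upper-level query costs one stochastic gradient, whose noise is multiplied by a matrix of norm at most $C$.*

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $\ell$ at most quadratic, and all stochastic derivatives used are unbiased with bounded variance. An $\epsilon$-stationary point can be found with probability at least $2/3$ using:*

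- *(a) $\widetilde O(\epsilon^{-4})$ stochastic gradients and HVPs;*
- *(b) $\widetilde O(\epsilon^{-6})$ stochastic gradients alone;*
- *(c) $\widetilde O(\epsilon^{-3})$ sample values, gradients and HVPs, if also $\ell(s)=o(s^2)$, Assumption 3 holds, and the samples $G(\cdot;\xi)$ have uniformly Lipschitz gradients and Hessians. For sums of $n$ such terms, the bound is $\widetilde O(n+\sqrt n\,\epsilon^{-2})$;*
- *(d) $\widetilde O(\epsilon^{-7/4})$ exact values and gradients, if $d_y=0$, $f\in C^3$, and $\nabla^3f$ is bounded on $\{\|\nabla f\|\le\Lambda\}$.*

**Remark.** The exponents in (a) and (b) are optimal already for smooth problems (Arjevani et al., 2023; Gu et al., 2026).

**Theorem 3 (The quadratic threshold).** *Let $\ell$ be any growth function, and put $D(s)=\int_0^st\,dt/\ell(t)$. For every $s>0$ and $\Delta\ge CD(s)$, there is a dimension in which the following holds. Consider any randomized algorithm making at most*
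$$c\,\Delta\,\ell(s)/s^2$$
*queries, each of which reveals all local information about $f$. There is an $\ell$-smooth $f$ with $d_y=0$ and $f(0)-\inf f\le\Delta$ on which its output has gradient norm at least $s$ with probability at least $1/2$.*

**Remark.** Fix $\epsilon$. If $\ell(s)=O(s^2)$, Theorem 1 with gradient descent gives complexity $O(1+\Delta)$. Otherwise Theorem 3 excludes every bound linear in $\Delta$. For $\ell(s)=L_0+L_1s^\alpha$ with $\alpha>2$, we have $D(\infty)<\infty$. Letting $s\to\infty$ then shows that the dimension-free complexity is infinite once $\Delta\ge CD(\infty)$.

### 3.3 Sketch of the Proof

Theorem 1 rests on four lemmas, proved in Appendix C. Together they show that a successful call either solves the original problem or leads to a fixed decrease of $\Phi$.

**Lemma 1 (Regularity and probes).**

- *(a) $\operatorname{lip}\nabla f\le1$ wherever $\|\nabla f\|\le1$. Under Assumption 3, the same holds for every sample.*
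- *(b) $\operatorname{lip}\nabla\Phi\le\max\{1,\|\nabla\Phi\|^2\}$, and $\|\nabla f(x,y^*(x))\|\le\|\nabla\Phi(x)\|+0.01$.*
- *(c) If $e=\|y-y^*(x)\|\le1/4$, then $|f(x,y)-\Phi(x)|\le e$ and $\|\nabla_xf(x,y)-\nabla\Phi(x)\|\le0.01+e$.*

**Remark.** The error in (c) does not grow with $\|\nabla\Phi\|$, because the mixed derivative can be controlled through $\nabla_yf$. Under the conditions of Theorem 1, a probe therefore needs one upper-level sample and a lower-level solution of accuracy $h/20$. Under bounded variance, a minibatch supplies the gradient part.

SGD solves the lower level to this accuracy at a cost independent of $\epsilon$ and logarithmic in the initial distance. The majority rule of Appendix B makes failure unlikely at logarithmic extra cost.

**Lemma 2 (Steep steps).** *Each step in line 2.1 decreases $\Phi$ by at least $5H$.*

**Lemma 3 (Global smoothness).** *Each $\widetilde F$ takes values in $[-2h,2H]$ and is $C$-Lipschitz and $CA$-smooth. Suppose also that $F\in C^k$ and its derivatives of orders $2,\dots,k$ are bounded by $B$ on $\{\|\nabla F\|\le1\}$. Then $\widetilde F\in C^k$, with global derivative bounds depending only on $k,A,B$.*

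**Lemma 4 (Agreement with the original problem).**

- *(a) If $\|\nabla f(u)\|\le0.09$ and $-0.7h\le f(u)-v\le0.95H$, then $\widetilde f=f-v$ near $u$.*
- *(b) If $\widetilde f(u)\le0.8H$, then $f(u)-v\le0.85H$.*

The proof of Theorem 1 uses (2) only to obtain $\widetilde\Phi(\hat x)\le0.8H$. That inequality can also be enforced by placing a hard auxiliary problem on the plateau.

**Lemma 5 (Making ascent expensive).** *Let $E_0,E_1$ be $A$-smooth functions of a new upper-level variable $w$, with $E_0\ge0=E_0(0)$ and $0\le E_1\le H$. Replace $\widetilde f$ in line 2.2 by*
$$\widetilde f(u)+\frac{\widetilde f(u)+2h}{H}E_1(w)+E_0(w).$$
*This function is $CA$-smooth, and the gap at $(x,0)$ is at most $6h$. Every $\epsilon$-stationary point $(\hat x,w)$ satisfies $\|\nabla\widetilde\Phi(\hat x)\|\le\epsilon$. In addition, either $\widetilde\Phi(\hat x)\le0.8H$, or $w$ is $\epsilon$-stationary for $E_0+\theta E_1$ with some $\theta\in[0.8,2.5]$.*

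**Remark.** Thus (2) is unnecessary for stationarity whenever a random auxiliary problem is too hard for the solver's budget. Increasing $A$ favors this situation. The product of smoothness and gap passed to the solver stays bounded, while the auxiliary problem may use the product $AH$.

## 4 Conclusion

We reduced bilevel and single-level problems with unbounded smoothness to smooth ones, and identified quadratic growth as the limit of such reductions. Three restrictions remain. The reduction with constantly many calls needs function values with bounded noise, together with condition (2) or a substitute for it. The lower level must be smooth. Finally, the bilevel reductions preserve the exponent of $\epsilon$ but may increase the power of the condition number.

## A Related Work

**Bilevel Optimization.** The closest results under unbounded smoothness are those of Hao et al. (2024) and Gong et al. (2024a,b). For smooth problems, the first-order complexity $\epsilon^{-6}$ is now known to be tight (Gu et al., 2026; Pan and Yang, 2026; Zhang et al., 2026). The smooth solver in Appendix E is not new. It combines the joint updates of Dagréou et al. (2022) with the estimator of Fang et al. (2018).

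**Unbounded Smoothness.** Li et al. (2023) bound gradients on sublevel sets for subquadratic growth, and give a lower bound for constant-step gradient descent at faster growth. Tyurin (2025) analyzes gradient-dependent steps, including the quadratic case, and Lemma 2 is a step of this kind. Liang and Luo (2026) exhibit a class of $(L_0,L_1)$-smooth finite sums with no finite dimension-free complexity. We know of no earlier black-box reduction like Theorem 1.

**Borrowed tools.** Theorem 2 adapts the inexact proximal point method (see Davis and Grimmer, 2019). The majority rule is due to Nemirovski and Yudin (1983). The chain and random rotation in Theorem 3 come from Carmon et al. (2020). We add an ending along which the curvature decreases together with the gradient.

## B Technical Lemmas

**Lemma 6.** *Let $\psi$ be locally Lipschitz, with $\operatorname{lip}\psi\le\beta$ wherever $\|\psi\|\le2S$. If $\|\psi(u)\|\le S$, then on the ball of radius $S/\beta$ around $u$, we have $\|\psi\|\le2S$ and $\psi$ is $\beta$-Lipschitz.*

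*Proof.* Along a ray from $u$, the map $\psi$ is absolutely continuous. Its speed is at most $\beta$ until its norm first reaches $2S$, which takes distance at least $S/\beta$. Integrating along segments in the ball gives the Lipschitz bound. ∎

**Majority rule.** Suppose independent estimates each lie within distance $r$ of a target with probability at least $2/3$. Among $O(\log(1/\delta))$ of them, more than half do so with probability $1-\delta$. Select an estimate that is within $2r$ of more than half of the estimates. The two majorities intersect, so the selected estimate is within $3r$ of the target.

## C Proof of Lemmas in Section 3.3

**Proof of Lemma 1.** In the original units, $\operatorname{lip}\nabla f\le2\ell(\Lambda)\le K$ wherever $\|\nabla f\|\le\Lambda$. This gives (a).

Next, $\nabla\Phi=\nabla_xf+(\nabla y^*)^\top\nabla_yf$, evaluated at $(x,y^*(x))$. Hence $\|\nabla_xf-\nabla\Phi\|\le\kappa M$, which gives the second claim of (b). The product rule gives
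$$\operatorname{lip}\nabla\Phi\le(1+\kappa)\,\ell(\|\nabla\Phi\|+\kappa M)+\kappa(1+\kappa)\,\ell(M)+\kappa'M.$$
Since $\ell$ is at most quadratic,
$$\ell(\|\nabla\Phi\|+\kappa M)\le4\ell(\Lambda)\max\{1,\|\nabla\Phi\|^2/\Lambda^2\}.$$
The first claim of (b) follows.

For (c), apply Lemma 6 to $\nabla_yf$ in normalized units. This map is bounded by $1$ and is $1$-Lipschitz within distance $1/2$ of $(x,y^*)$, where $y^*=y^*(x)$ is held fixed. Consequently
$$x'\mapsto f(x',y)-f(x',y^*)=\int_0^1\big\langle\nabla_yf(x',y^*+t(y-y^*)),\,y-y^*\big\rangle\,dt$$
is bounded by $e$ and is $e$-Lipschitz near $x$. This bounds both its value and its gradient at $x$. ∎

**Proof of Lemma 2.** Let $s=\|\hat g\|>0.06$ and $\gamma=10^{-3}$. The probe error is at most $s/3$, so
$$\langle\nabla\Phi,\hat g\rangle\ge2s^2/3,\qquad \|\nabla\Phi\|\le S:=\max\{1/2,4s/3\}\le9s.$$
By Lemmas 1(b) and 6, $\Phi$ is $4S^2$-smooth within distance $1/(4S)$. The step has length $\gamma/s\le1/(4S)$. It therefore decreases $\Phi$ by at least $2\gamma/3-162\gamma^2\ge\gamma/2=5H$. ∎

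**Proof of Lemma 3.** Let $u$ lie in the open set $O=\{\|\nabla F\|<1/2\}$. By Lemmas 1(a) and 6, $\nabla F$ is bounded by $1$ and is $1$-Lipschitz within distance $1/2$ of $u$. The objective in (3) is therefore strongly concave. Its maximizer is the fixed point
$$q(u)=\nabla F\big(u-q(u)/2\big)\tag{5}$$
of a $1/2$-contraction of the unit ball.

Equation (5) gives $\|q(u)\|\le2\|\nabla F(u)\|<1$ and $\operatorname{lip}q\le2$. By the envelope theorem,
$$\nabla m=\nabla F-q,\qquad \|\nabla m\|\le3/2,\qquad\operatorname{lip}\nabla m\le3\quad\text{on }O.\tag{6}$$

The objective in (3) lies between $\frac12\langle\nabla F(u),q\rangle-\frac38\|q\|^2$ and $\frac12\langle\nabla F(u),q\rangle-\frac18\|q\|^2$. Maximizing gives $\|\nabla F\|^2/6\le m\le\|\nabla F\|^2/2$. Hence
$$\omega=1\ \text{ if }\ \|\nabla F\|\le1/10,\qquad \omega=0\ \text{ if }\ \|\nabla F\|\ge1/4.\tag{7}$$

On $O$, equation (6) and the product rule give $\|\nabla\widetilde F\|\le C$ and $\operatorname{lip}\nabla\widetilde F\le CA$. On the open set $\{\|\nabla F\|>1/4\}$, the function $\widetilde F$ is constant. These two sets cover the space, so the bounds are global.

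For higher derivatives, apply the implicit function theorem to (5). The inverse of $I+\frac12\nabla^2F$ has norm at most $2$. Thus $q\in C^{k-1}(O)$, with derivative bounds depending only on $k$ and $B$. By (6), $m\in C^k(O)$ with corresponding bounds. The same covering argument finishes the proof. ∎

**Proof of Lemma 4.** The noise conditions read $\sigma_1\le1/200$ and $\sigma_0\le h/20\le H/80$.

In case (a), continuity gives $\|\nabla f\|\le0.095$ and $-0.9h\le f-v\le0.98H$ near $u$. There, every sample satisfies $\|\nabla F\|\le0.1$ and $-h\le F-v\le H$. By (7), $\widetilde F=F-v$. Taking expectations proves (a).

For (b), suppose $f(u)-v>0.85H$. Then every sample satisfies $\widetilde F(u)\ge\chi(F(u)-v)\ge0.83H$, so $\widetilde f(u)>0.8H$. ∎

**Proof of Lemma 5.** A nonnegative $A$-smooth function bounded by $H$ has gradient norm at most $\sqrt{2AH}$. Smoothness now follows from Lemma 3 and the product rule.

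The new objective is at least $-2h$. Its initial value is at most $2.2h$, because $\widetilde\Phi(x)\le h/10$ by Lemmas 1(b) and 4(a). Its two partial gradients are
$$(1+E_1/H)\nabla\widetilde\Phi\qquad\text{and}\qquad\nabla E_0+\theta\nabla E_1,\qquad \theta=(\widetilde\Phi+2h)/H\le2.5.$$
The first multiplier is at least $1$, and $\widetilde\Phi>0.8H$ implies $\theta>0.8$. ∎

## D Proof of Theorems 1 and 2

### D.1 Proof of Theorem 1

We first analyze a run in which every probe is correct.

**Each call is valid.** At line 2.2 the probe is not steep. Thus $\|\nabla\Phi(x)\|\le0.08$ and $\|\nabla f(x,y^*(x))\|\le0.09$. Lemma 4(a) gives $\widetilde\Phi(x)=\Phi(x)-v\le h/10$. Since $\widetilde\Phi\ge-2h$, the gap is at most $3h$. Lemma 3 gives part 2 of the theorem.

Call a solver run *successful* if its output has the local property for $\widetilde\Phi$ and satisfies $\widetilde\Phi(\hat x_j)\le0.8H$. Since $h/10+3Ah<0.8H$, each call is successful with conditional probability at least $p$.

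**A successful call without a move solves the problem.** Lemma 4(b) gives $\Phi(\hat x_j)-v\le0.85H$, and so $\hat v'\le v+0.9H$. If no move occurs, then $\hat v'\ge v-h/2$ and the new probe is not steep. Hence
$$\Phi(\hat x_j)-v\ge-0.6h,\qquad\|\nabla f(\hat x_j,y^*(\hat x_j))\|\le0.09.$$
By Lemma 4(a) and continuity of $y^*$, we have $\widetilde\Phi=\Phi-v$ near $\hat x_j$. The local property therefore holds for $\Phi$.

**Moves are few.** A move with $\hat v'<v-h/2$ decreases $\Phi$ by at least $0.3h$. Any other move increases $\Phi$ by at most $H$ and is followed by a steep step, which decreases it by at least $5H$. After the last call, we may append this step for the analysis.

There are consequently at most $\Delta/(0.3h)\le J/30$ moves and at most $\Delta/H$ steep steps. This proves part 1. A uniformly random call is successful and causes no move with probability at least $p-1/30$.

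Make the failure probabilities of the $O(J)$ probes sum to at most $1/20$. The actual run then agrees with a run using correct probes, except on an event of that probability. The success probability is at least $p-1/10$.

**Cost of a query $u$.** There are three cases.

- If $F(u)\ge v+3H$, the answer is the value $2H$ with zero gradient.
- If $\|\nabla F(u)\|\le1/10$, the answer is that of $\chi(F-v)$, by (7).
- Otherwise, either $\|\nabla F(u)\|\ge1/4$ and $\omega=0$, or the contraction (5) supplies $m$ and $\nabla m$.

If $d_y=0$, we avoid the third case by aborting the call and moving to $u$. In that case $\|\nabla\Phi(u)\|>0.095$, so a probe at $u$ is steep. The move increases $\Phi$ by less than $4H$, and the following step decreases it by at least $5H$. The bounds on moves and steep steps still hold. A call that is not aborted coincides with the full call, so the success bound is also unchanged. ∎

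### D.2 Proof of Theorem 2

We maintain a point $x$ and a number $s\le0.08$ with $\|\nabla\Phi(x)\|\le s$. Initially, run line 2.1 of Algorithm 1 and set $s=0.08$. Stop when $s\le\epsilon$.

**The subproblem.** Take $u_0=(x,y)$ with $\|y-y^*(x)\|\le1/100$, as computed for a probe. Let $\pi(w)=(1-\phi(8\|w\|-1))w$. This map is the identity for $\|w\|\le1/8$, has norm at most $1/4$, and has bounded first and second derivatives.

By Lemmas 1 and 6, the function $f^\circ(u)=f(u_0+\pi(u-u_0))$ is globally $C$-Lipschitz and $C$-smooth. The objective $\Phi^\circ(x')=f^\circ(x',y^*(x'))$ equals $\Phi$ near $x$. It is $\lambda/10$-smooth for a suitable constant in the definition of $\lambda$, and we may assume $\lambda\ge10$.

Give the solver the upper-level function
$$f^\circ(x',y')+\tfrac\lambda2\|x'-x\|^2.$$
This construction is affine in $f$, which gives the stated oracle. Its objective is $0.9\lambda$-strongly convex and $1.1\lambda$-smooth, with gap at most $s^2/\lambda$.

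Each successful output lies within $s/(90\lambda)$ of the minimizer. The majority rule therefore gives an $(s/25)$-stationary point $\hat x$. For $e=\lambda(x-\hat x)$, we obtain
$$\|\nabla\Phi(x)-e\|\le s/25+\|e\|/10.$$

**The update.** If $\|e\|\le s/4$, then $\|\nabla\Phi(x)\|\le s/2$, and we halve $s$.

Otherwise $s/4<\|e\|\le1.2s$, and the error is at most $0.26\|e\|$. Move to $x-e/\lambda$. By Lemma 6, $\Phi$ is $1$-smooth along this step. Its value falls by at least
$$(0.74-0.05)\|e\|^2/\lambda\ge s^2/(25\lambda),$$
and the new gradient has norm at most $2s$.

After the move, run line 2.1. If it takes no step, replace $s$ by $\min\{2s,0.08\}$. If it takes a step, then $2s>0.04$, and we reset $s=0.08$.

**Counting.** There are at most $25\lambda\Delta/\epsilon^2$ moves, and each multiplies $s$ by at most $4$. The number of halvings is thus at most twice the number of moves plus $O(\log(1/\epsilon))$. Lemma 2 bounds the number of steep steps by $\Delta/(5H)$. A union bound over the $O(N)$ rounds and probes finishes the proof. ∎

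## E Proof of Corollary 1

Constants in this appendix may depend on the problem parameters, but not on $\epsilon$, $n$ or the dimension.

**A smooth solver.** For a smooth instance $(\widetilde f,g)$, put $z^*(x)=(\nabla_{yy}^2g)^{-1}\nabla_y\widetilde f$, evaluated at $(x,y^*(x))$. This map is Lipschitz and takes values in a known ball $Z$. Define
$$V(x,y,z)=\big(\nabla_x\widetilde f-\nabla^2_{xy}g\,z,\ \ \nabla_yg,\ \ \nabla^2_{yy}g\,z-\nabla_y\widetilde f\big).$$
The map $V$ is Lipschitz for $z\in Z$, and $V(x,y^*,z^*)=(\nabla\widetilde\Phi,0,0)$. Given estimates $\widehat V$ with error at most $\eta$, iterate
$$x^+=x-\eta\widehat V_x/\|\widehat V_x\|,\qquad y^+=y-\widehat V_y/L,\qquad z^+=\Pi_Z(z-\widehat V_z/L).$$

The distances $e_y,e_z$ to $y^*(x),z^*(x)$ satisfy
$$e_y^+\le(1-\mu/L)e_y+O(\eta),\qquad e_z^+\le(1-\mu/L)e_z+O(e_y+\eta).$$
Begin with $O(\log(1/\eta))$ iterations in which $x$ is frozen. Afterwards both distances remain $O(\eta)$. Every step then has length $O(\eta)$, and $\|\widehat V_x-\nabla\widetilde\Phi\|=O(\eta)$.

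For a target accuracy $\epsilon'$, take $\eta$ to be a small multiple of $\epsilon'$. Stop when $\|\widehat V_x\|\le\epsilon'/2$. The output is $\epsilon'$-stationary, and each earlier step decreases $\widetilde\Phi$ by at least $\eta\epsilon'/4$. The solver thus satisfies (2) and takes $\widetilde O(1+\Delta'/\epsilon'^2)$ iterations.

**Parts (a) and (b).** Minibatches and the majority rule estimate $V$ with $\widetilde O(\eta^{-2})$ samples.

Without HVPs, replace $\nabla^2g\,(0,z)$ by
$$\big(\nabla g(x,y+\tau z)-\nabla g(x,y)\big)/\tau,$$
where $\tau$ is a small multiple of $\eta$. The bias is at most $\eta/2$ and the variance is $O(\eta^{-2})$, so $\widetilde O(\eta^{-4})$ samples suffice.

Theorem 2 makes $\widetilde O(\epsilon^{-2})$ calls, each taking $\widetilde O(1)$ iterations. Both claims follow.

**Part (c).** Choose $\Lambda$ to satisfy Theorem 1. By Lemma 3, the sample versions of $V$ are uniformly Lipschitz. Refresh the estimate to accuracy $\eta/3$ every $k$ steps. Between refreshes, add the average of $\widetilde O(k)$ sample differences between consecutive iterates.

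Until the error first exceeds $\eta$, every such difference has norm $O(\eta)$. A Hilbert-space martingale with increments bounded by $c_i$ ever exceeds $t$ in norm with probability at most $2\exp(-t^2/(2\sum c_i^2))$ (Pinelis, 1994). The accumulated sampling error is therefore at most $\eta/3$ with high probability. Evaluating each sample of $V$ to accuracy $\eta/(9k)$ adds at most another $\eta/3$, at logarithmic cost.

Take $k=\lceil1/\epsilon\rceil$ for expectations. For finite sums, take $k=\lceil\sqrt n\rceil$ and refresh with full passes. Theorem 1 makes $O(1)$ calls, which gives the stated bounds.

**Part (d).** For functions with Lipschitz gradient and Hessian, Carmon et al. (2017) give a deterministic method using $O(\epsilon^{-7/4}\log(1/\epsilon))$ values and gradients. Its outer iterates do not increase the objective. Apply Theorem 1, using Lemma 3 with $k=3$. ∎

## F Proof of Theorem 3

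Let $C_0\ge2$ be a large absolute constant. Measure gradients in units of $2s$ and values in units of $4C_0s^2/\ell(s)$. The required smoothness condition becomes
$$\operatorname{lip}\nabla f\le\hat\ell(\|\nabla f\|),\qquad\hat\ell(t)=C_0\,\ell(2st)/\ell(s).$$
In particular, curvature $C_0$ is allowed wherever $\|\nabla f\|\ge1/2$.

**The chain.** Let $a(t)=\phi(2t-1)$. Let $b:\mathbb R\to[0,4]$ be smooth and nondecreasing, with $b'=1$ on $[-1,1]$ and $b'=0$ outside $[-2,2]$. For $w\in\mathbb R^T$ and $w_0=1$, set
$$\bar\psi(w)=\sum_{i=1}^T\big[a(-w_{i-1})b(-w_i)-a(w_{i-1})b(w_i)\big].$$
Then $|\bar\psi|\le4T$, and every partial derivative lies in $[-C,0]$. The Hessian is tridiagonal with bounded entries, so its norm is at most $C$. We have $\partial_i\bar\psi=0$ if $|w_i|\ge2$. If $i$ is the first index with $|w_i|<1$, then $\partial_i\bar\psi\le-1$.

**The ending.** Define $r$ by $r(0)=0$ and $r'(t)=a(|t|)$ for $t\le T+2$. Beyond that point, let
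$$r''=-\ell(sr')/\ell(s)$$
until $r'$ reaches zero, and keep $r$ constant afterwards. Since $\ell(0)>0$, this happens at a finite point $W$. Separation of variables gives
$$\sup r\le T+2+\ell(s)D(s)/s^2.$$

Put
$$\psi(w)=\Big(1-\phi\big((w_T-2)/T\big)\Big)\big(\bar\psi(w)+4T\big)-r(w_T).$$
Then $\|\nabla\psi\|\le C\sqrt T$ and $\operatorname{lip}\nabla\psi\le C$. All contributions to the partial derivatives are nonpositive, so none cancel. Hence
$$\|\nabla\psi(w)\|\ge1\qquad\text{whenever }w_T\le T+2.$$
The chain supplies this bound if $|w_T|<1$, and $r$ supplies it otherwise. For $w_T\ge T+2$, we have $\psi=-r(w_T)$.

Each $\partial_i\psi$ vanishes when $w_i\ge W$. There is therefore a finite $B$ such that, for all $w$,
$$\langle\nabla\psi(w),w\rangle\ge-B,\qquad |\psi(w)|\le B+\|w\|.$$

**The embedding.** Let $U\in\mathbb R^{d\times T}$ have orthonormal columns $u_i$. Define
$$f(x)=\big(1-\phi(\|x\|/R-2)\big)\psi(U^\top x)+Q(\|x\|),$$
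where $Q(0)=0$ and $Q'(t)=\Gamma\phi(t/R-1)$. Take $\Gamma$ to be a large multiple of $\sqrt T$. Then take $R$ sufficiently large in terms of $T,B,W$ and $\hat\ell(0)$.

The radial term has curvature at most $C\Gamma/R$, and $\operatorname{lip}\nabla f\le C_0$ everywhere. There are three regions.

1. If $\|x\|\ge2R$, the first term has gradient norm at most $C\sqrt T$, while $Q'=\Gamma$. Thus $\|\nabla f\|\ge1$.
2. If $\|x\|<2R$ and $\langle u_T,x\rangle\le T+2$, recall that $Q'$ vanishes below $R$. This gives $\|\nabla f\|^2\ge1-2\Gamma B/R\ge1/4$.
3. Elsewhere, $\nabla f=-r'u_T+Q'x/\|x\|$. If both terms are nonzero, the cosine between $u_T$ and $x$ is at most $W/R\le1/2$. Hence $\|\nabla f\|\ge r'/2$ throughout this region, and
$$\operatorname{lip}\nabla f\le\hat\ell(r'/2)/C_0+C\Gamma/R\le\hat\ell(\|\nabla f\|).$$

Thus $f$ is $\ell$-smooth. Since $f(0)\le8T$ and $f\ge-\sup r$, its gap in the original units is at most
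$$4C_0\big[(9T+2)s^2/\ell(s)+D(s)\big].$$
Note that $D(s)\ge s^2/(2\ell(s))$. If $\Delta\ge CD(s)$, we can therefore keep the gap at most $\Delta$ with an integer $T$ satisfying $T-1\ge c\Delta\ell(s)/s^2$.

**The information bound.** Choose $U$ uniformly at random. Let $x_1,\dots,x_{T-1}$ be the queries and $x_T$ the output. Consider a modified run in which query $t$ is answered using $\psi(w_1,\dots,w_t,0,\dots,0)$.

In that run, $x_t$ depends only on $u_1,\dots,u_{t-1}$ and the algorithm's random seed. For $j\ge t$, the vector $u_j$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-T$. Chebyshev's inequality gives
$$\Pr\big[\|x_t\|\le3R\text{ and }|\langle u_j,x_t\rangle|\ge1/2\big]\le36R^2/(d-T).$$
For $d\ge T+72R^2T^2$, none of these events occurs with probability at least $1/2$.

On that event, every modified answer is the true answer. Indeed, $f$ does not depend on $U$ where $\|x\|>3R$. Also, $\psi$ depends locally only on $w_1,\dots,w_t$ when $|w_j|<1/2$ for all $j\ge t$. The two runs therefore coincide.

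The output then lies in region 1 or region 2, so its gradient norm is at least $s$ in the original units. Averaging over $U$ gives a fixed instance on which this occurs with probability at least $1/2$. ∎
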